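# The Exact Error Exponent of Regularized Spectral Clustering under the Degree-Corrected Stochastic Blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Rohe (2013) bounded the fraction of nodes that regularized spectral clustering mis-clusters under the Degree-Corrected Stochastic Blockmodel. Their bound decays polynomially in the signal-to-noise ratio and requires that ratio to be at least logarithmic in the number of nodes. For the same algorithm, this paper shows that each node is mis-clustered with a probability exponentially small in its own expected degree. The result allows bounded average degree and puts no condition on the maximum degree. For a bounded number of blocks with comparable connectivities, matching upper and lower bounds give the exact exponent. This quantifies the cost of the regularizer $\tau$. In the symmetric planted partition model with average degree $\bar d$, the algorithm retains at least a fraction $4\bar d/(4\bar d+\tau)$ of the minimax exponent, and this fraction is sharp over degree distributions. Thus the usual choice $\tau=\bar d$ loses at most one fifth of the exponent, while an admissible $\tau=o(\bar d)$ loses nothing.

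## 1. Introduction

The nodes of an empirical network carry very unequal amounts of information. A hub has hundreds of edges that point to its community, and a peripheral node may have two. A guarantee for a clustering algorithm should therefore say how reliable the label of each node is, and how that reliability depends on the tuning parameters.

Regularized spectral clustering (RSC) grew out of proposals by Chaudhuri et al. [4] and Amini et al. [2]. Qin and Rohe [16] analyzed it under the Degree-Corrected Stochastic Blockmodel (DC-SBM) of Karrer and Newman [12]. Consider $N$ nodes in $K$ blocks, with minimum expected degree $\delta$, regularizer $\tau$, $K$th population eigenvalue $\lambda_K$ and smallest leverage score $m^2$. Their main theorem assumes $(\delta+\tau)\lambda_K^2\ge 192K\ln(4N/\epsilon)$. It concludes that, with probability $1-\epsilon$, the set $\mathscr M$ of mis-clustered nodes satisfies
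$$\frac{|\mathscr M|}{N}\le c_1\frac{K\ln (N/\epsilon)}{Nm^2(\delta+\tau)\lambda_K^2}.\tag{1}$$

Later work has gone in three directions. The first sharpens the spectral norm analysis (Lei and Rinaldo [15], Joseph and Yu [11]). For a related regularization, Le et al. [14] and Chen et al. [5] remove the logarithm at the price of a power of $1+N\max_{ij}\mathbb EA_{ij}/\tau$. These error rates remain polynomial.

The second direction is entrywise eigenvector analysis (Abbe et al. [1], Su et al. [17]). Under degree heterogeneity, Jin et al. [10] obtain an exponential rate for SCORE with an unspecified constant, and Ke and Wang [13] bound the rows of the eigenvectors of the regularized Laplacian. These analyses need degrees that grow at least logarithmically.

The third direction seeks sharp exponents. Gao et al. [9] find the minimax exponent of the DC-SBM and attain it with a refinement step. Zhang [18] finds the exact exponent of spectral clustering with a trimmed adjacency matrix, and Zhou [19] attains the oracle risk up to a constant by likelihood updates on a spectral representation. The last two papers allow slowly growing degrees but have no degree correction.

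This paper studies RSC with no trimming and no refinement, and makes two contributions.

**(a)** It replaces (1) by a bound of the form $\exp(-c\lambda_K^2d_i)$ for every node $i$, where $d_i$ is the expected degree, and it removes the logarithm from the hypothesis. Under a regularity condition on the blocks, it identifies the exact exponent of every node. To our knowledge, this is the first such characterization for spectral clustering under the DC-SBM.

**(b)** It determines how the exponent depends on $\tau$ and gives the sharp worst-case loss relative to the minimax exponent.

**Preliminaries:** The adjacency matrix $A\in\{0,1\}^{N\times N}$ is symmetric, $D_i=\sum_jA_{ij}$, and $D=\operatorname{diag}(D_i)$. The $i$th row of a matrix $y$ is $y_i$, and $e_1,\dots,e_K$ are the standard basis row vectors. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm of a random variable. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_\kappa,C_\kappa$ may also depend on $\kappa$. Throughout, $K\ge2$ and $N$ exceeds an absolute constant.

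## 2. The Algorithm: Regularized Spectral Clustering

Given $A$, $K$ and a deterministic $\tau\ge0$, the algorithm of [16] has four steps.

1. Compute $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$.
2. Let $X\in\mathbb R^{N\times K}$ hold orthonormal eigenvectors for the $K$ largest eigenvalues.
3. Set $X_i^*=X_i/|X_i|$, leaving zero rows at zero.
4. Find $K$ centroids that minimize the k-means objective for the points $X_i^*$, and assign each node to a nearest centroid.

The proofs also apply, with different constants, to any constant-factor approximation in step 4.

## 3. The Degree-Corrected Stochastic Blockmodel

Node $i$ has a block $z_i\in\{1,\dots,K\}$ and a parameter $\theta_i>0$. We write $i\in s$ for $z_i=s$, let $n_s$ be the size of block $s$, and normalize $\sum_{i\in s}\theta_i=1$. The matrix $\mathbf B$ is symmetric and positive definite with nonnegative entries. As in [16], the variables $A_{ij}$, $i\le j$, are independent Bernoulli with means
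$$P_{ij}=\theta_i\theta_j\mathbf B_{z_iz_j}.$$
Block $s$ has volume $W_s=\sum_t\mathbf B_{st}$, and node $i$ has expected degree $d_i=\theta_iW_{z_i}$. Put $W=\sum_sW_s$, $\bar d=W/N$ and $\delta=\min_id_i$.

Let $\beta\ge1$ be the smallest number such that
$$W_s\le\beta W_t\quad\text{and}\quad \tau\le\beta W_s/n_s\qquad\text{for all }s,t.$$
It is bounded when the blocks have comparable volumes and $\tau$ is at most of the order of each block's average degree. Call the model *$\kappa$-regular* if
$$K\le\kappa,\qquad\beta\le\kappa,\qquad\max\mathbf B_{st}\le\kappa\min\mathbf B_{st},\qquad\max P_{ij}\le0.9 .$$
Regularity does not bound the ratios $\theta_i/\theta_j$, and it allows $\mathbf B$ to be nearly singular.

### 3.1 Population Analysis

Let $\mu_i=d_i+\tau$, $M=\operatorname{diag}(\mu_i)$ and $\mathscr L_\tau=M^{-1/2}PM^{-1/2}$. Define
$$w_i=\frac{d_i}{d_i+\tau},\qquad V_s=\sum_{i\in s}d_iw_i,\qquad G_{st}=\frac{\sqrt{V_sV_t}\,\mathbf B_{st}}{W_sW_t},\qquad \mathscr Y_i=\frac{w_i\,e_{z_i}}{\sqrt{V_{z_i}}},\qquad\mathscr X=M^{1/2}\mathscr Y .$$
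The first lemma restates the population analysis of [16].

**Lemma 3.1** (Form of $\mathscr L_\tau$). *We have $\mathscr X^T\mathscr X=I$ and $\mathscr L_\tau=\mathscr XG\mathscr X^T$. The eigenvalues of $G$ lie in $(0,1]$.*

Write $\lambda=\lambda_K$ for the smallest of them. The leverage score of node $i$ is $|\mathscr X_i|^2=d_iw_i/V_{z_i}$.

Section 4 shows that RSC behaves like a weighted vote among the neighbors of each node. For $i\in s$, define the *vote* and its *margin* by
$$g_i=\frac{\sqrt{V_s}}{d_i}\sum_jA_{ij}\mathscr Y_jG^{-1},\qquad \operatorname{mar}_i=\min_{t\ne s}\,(g_{is}-g_{it}).$$
Then $\mathbb Eg_i=e_s$, and $g_{is}-g_{it}=d_i^{-1}\sum_jA_{ij}\omega_j^{st}$ with $\omega^{st}_j=\sqrt{V_s}\,\mathscr Y_jG^{-1}(e_s-e_t)^T$. The *exponent* of node $i$ is
$$J_i=\min_{t\ne s}\ \sup_{x\ge0}\ \Big\{-\sum_j\ln\big(1-P_{ij}+P_{ij}e^{-x\omega_j^{st}}\big)\Big\}.\tag{2}$$

**Lemma 3.2** (Large deviations of the vote). *In a $\kappa$-regular model the following hold.*

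1. *$c_\kappa\lambda^2d_i\le J_i\le C_\kappa\lambda^2d_i$ and $J_i\le3d_i$.*
2. *If $0\le\epsilon\le c_\kappa$, then $\mathbb P(\operatorname{mar}_i\le\epsilon)\le Ke^{-(1-C_\kappa\epsilon)J_i}$. If also $\epsilon\ge C_\kappa J_i^{-1/2}$, then $\mathbb P(\operatorname{mar}_i<-\epsilon)\ge\frac12e^{-(1+C_\kappa\epsilon)J_i}$.*
3. *The quantity $J_i^\circ=\min_{t\ne s}\sup_{x\ge0}\sum_jP_{ij}(1-e^{-x\omega_j^{st}})$ satisfies $(1-C_\kappa\max_jP_{ij})J_i\le J_i^\circ\le J_i$.*

By part 3, in a sparse graph $J_i$ is asymptotically $d_i$ times a number that depends only on the block of $i$.

## 4. Error Exponents under the Degree-Corrected Model

Theorem 4.1 controls $L_\tau$ in spectral norm. Theorem 4.2 compares each row of $X$ with the vote $g_i$. Theorem 4.4 turns this comparison into error probabilities.

Define the effective regularizer $\nu$ and the noise-to-signal ratio $\rho$ by
$$\nu=\tau+\tfrac\delta2\,\mathbf 1\{\delta\ge96\ln N\},\qquad \rho=\frac1{\lambda\sqrt\nu}.$$
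For a sufficiently small absolute constant $c_0$, the basic assumption is
$$\text{(a)}\qquad \beta^6K\rho^2\le c_0 .$$
The hypothesis of (1) implies $\nu\ge(\delta+\tau)/2$ and $K\rho^2\le1/(96\ln N)$. For bounded $\beta$, assumption (a) asks for a factor $\ln N$ less.

**Theorem 4.1** (Concentration). *Under (a), with probability at least $1-N^{-10}$,*
$$\|L_\tau-\mathscr L_\tau\|\le C/\sqrt\nu .$$

The next theorem is the main technical step. At confidence level $1-e^{-x}$, the vote fluctuates on the scale $\sqrt{x/(\lambda^2d_i)}$. Apart from a bias of order $\rho^2$, the remainder below is smaller by a factor $\rho$.

**Theorem 4.2** (Row-wise expansion). *Under (a), there are random $K\times K$ matrices $O$ and $H$, with $O$ orthogonal, such that with probability at least $1-N^{-10}$,*
$$\|X-\mathscr XO\|\le C\rho,\qquad\|H-O\|\le C\rho .$$
*For every node $i$ and every $x\ge1$, with probability at least $1-2e^{-x}-e^{-8d_i}-N^{-10}$,*
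$$\left|\frac{\sqrt{V_{z_i}(D_i+\tau)}}{d_i}\,X_iH^{-1}-g_i\right|\le C\beta\rho\left(\rho+\sqrt{\frac{x}{\lambda^2d_i}}\right).\tag{3}$$

**Definition 4.3.** Match the clusters to the blocks by a permutation that maximizes the number of agreements. The set $\mathscr M$ consists of the nodes whose cluster is not matched to their block.

The accuracy of the k-means centroids is governed by
$$\eta^2=\rho^2+\frac1{\min_sn_s}\ \inf_{m>0}\Big(\#\{i:|\mathscr X_i|<m\}+\frac{K\rho^2}{m^2}\Big).$$
This involves a quantile of the leverage scores in place of their minimum.

**Theorem 4.4 (Main Theorem).** *Let $A$ be drawn from the DC-SBM. Assume (a), and assume (b) $\eta\le c_0$.*

1. *Every node $i$ satisfies*
$$\mathbb P(i\in\mathscr M)\le C\exp\big(-c\,\lambda_K^2d_i/\beta^2\big)+N^{-9}.$$
2. *If the model is $\kappa$-regular and $\eta\le c_\kappa$, then every node satisfies*
$$\mathbb P(i\in\mathscr M)\le C_\kappa\exp\big(-(1-C_\kappa\eta)J_i\big)+N^{-9},$$
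*and every node with $J_i\ge C_\kappa$ satisfies*
$$\mathbb P(i\in\mathscr M)\ge\exp\big(-(1+C_\kappa\eta)J_i-C_\kappa\sqrt{J_i}\big)-N^{-9}.$$

So when $\eta\to0$ and $J_i\to\infty$, the error probability of node $i$ is $e^{-(1+o(1))J_i}$, up to an additive $N^{-9}$. By Jensen's inequality, part 2 also gives
$$\frac{\mathbb E|\mathscr M|}N\le C_\kappa\Big(\frac1N\sum_ie^{-J_i}\Big)^{1-C_\kappa\eta}+N^{-9}.\tag{4}$$

To compare hypotheses, suppose that (1) applies and guarantees fewer errors than the smallest block has nodes. Then $\eta^2=O(1/\ln N)$. If $\beta$ is bounded, (a) and (b) both hold, and part 1 applies even when $K$ grows.

**Remark 1 (Choice of $\tau$):** In the vote, neighbor $j$ has weight $w_j=d_j/(d_j+\tau)$. In the planted partition model, the optimal test weights all neighbors equally [9]. Regularization therefore stabilizes the eigenvectors but distorts the vote. The following corollary measures the distortion.

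**Corollary 4.5.** *Consider a sequence of models with $K$ fixed, $\mathbf B_{ss}=p$, and $\mathbf B_{st}=q$ for $s\ne t$. Assume $1<p/q=O(1)$, $\max P_{ij}\to0$ and $\tau=O(\bar d)$. Put $J_i^*=\theta_i(\sqrt p-\sqrt q)^2$ and $\vartheta=\frac12\ln(p/q)$. The following hold uniformly in $i$.*

1. *If $\tau=o(\bar d)$, then $J_i\ge(1-o(1))J_i^*$.*
2. *If all blocks have the same sequence of expected degrees, then $J_i=(1+o(1))\,\mathcal E J_i^*$, where*
$$\mathcal E=1-\min_{y\ge0}\sum_{j\in 1}\theta_j\frac{\cosh(\vartheta(1-yw_j))-1}{\cosh\vartheta-1}\ \ge\ \frac{4\bar d}{4\bar d+\tau}.$$
3. *For every $\alpha>0$, there is a sequence as in part 2 with $\tau=\alpha\bar d$, $\eta\to0$ and $\mathcal E\to4/(4+\alpha)$.*

In the present normalization, the minimax risk of Gao et al. for blocks of equal size is $(N^{-1}\sum_ie^{-J_i^*})^{1+o(1)}$, under the regularity conditions of [9, Corollary 1]. The default $\tau=\bar d$ of [16] thus keeps at least $4/5$ of the minimax exponent, and no larger constant is valid.

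Now suppose the blocks have comparable sizes, $\delta\ge c\bar d$ and $\bar d\lambda^2\to\infty$. Any $\tau$ with $\lambda^{-2}\ll\tau\ll\bar d$ gives $\eta\to0$. By (4), RSC then attains the minimax rate in this model, up to the additive $N^{-9}$. For comparison, Theorem 3 of [9] covers a larger class of matrices $\mathbf B$ with a two-stage algorithm. It assumes $\delta\ge c\bar d$ and the stronger signal condition $\bar d\lambda^4\gg(\max_id_i/\bar d)^2$. Dall'Amico et al. [6] earlier advocated, on heuristic grounds, a regularizer that depends on the signal strength and can lie far below $\bar d$.

**Remark 2 (Small leverage scores):** Assumption (b) is used only to locate the centroids. Suppose that point $i$ receives weight $|X_i|^2$ in the k-means objective, and that clusters are matched to blocks through their centroids. Then Theorem 4.4 holds with $\eta=\sqrt K\rho$, with no condition on the leverage scores. See the end of Section B.4.

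**Remark 3 (Standard spectral clustering):** The case $\tau=0$ is included when $\delta\ge96\ln N$. There $\nu=\delta/2$ and all the weights $w_j$ equal one.

## 5. Two Examples with Power-Law Degrees

Take the model of Corollary 4.5 with two blocks of $n=N/2$ nodes. In each block, let the $j$th node have expected degree $\min(\delta\sqrt{n/j},\,n^{1/3})$, where $\delta\le\ln N$. Then $\bar d\sim2\delta$. Under the weights $\theta_j$, the ratio $d_j/\delta$ has limiting density $x^{-2}$ on $[1,\infty)$. Write $\tau=t\delta$.

**Example 1.** Fix $p/q>1$, and let $\delta$ be a large constant. An integral comparison gives $\lambda\le V_1/W_1\le2\ln(1+t)/t$. Hence $(\delta+\tau)\lambda^2\le4\delta$, and the hypothesis of (1) fails for every $\tau$. With $\tau=\bar d$, however, $\eta^2=O(1/\delta)$ and Theorem 4.4 applies. With probability tending to one, RSC correctly labels every node with $d_i\ge C'\ln N$, where $C'$ depends only on $p/q$. There are on the order of $N/\ln^2N$ such nodes, although the graph has bounded average degree.

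**Example 2.** Let $p/q\to1$ and $\delta\vartheta^2\to\infty$, with $t>0$ fixed. Then
$$\mathcal E\sim\frac{(\sum_{j\in1}\theta_jw_j)^2}{\sum_{j\in1}\theta_jw_j^2}\longrightarrow\frac{(1+t)\ln^2(1+t)}{t^2}.$$
The limit is about $0.905$ at $\tau=\bar d$ and about $0.997$ at $\tau=\bar d/10$.

## 6. Discussion

To the precision of large deviations, RSC labels each node by a weighted vote of its neighbors' true blocks. This gives its error exponent node by node, and it shows that the average degree is a safe but generally suboptimal regularizer.

The results have some limits. Unlike (1), they involve the balance parameter $\beta$, whose powers have not been optimized. The exact exponent is proved only for $\kappa$-regular models, and the comparison with the minimax exponent only for the planted partition model. The constant $c_0$ is small, so the analysis does not reach the detection threshold.

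## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

The columns of $\mathscr X$ have disjoint supports, and $\sum_{i\in s}\mu_iw_i^2=V_s$. So $\mathscr X^T\mathscr X=I$. Since $(M\mathscr Y)_i=d_ie_{z_i}/\sqrt{V_{z_i}}$, we have $P=M\mathscr YG\mathscr Y^TM$, which is the stated factorization. The matrix $G$ is congruent to $\mathbf B$, hence positive definite. Finally, $y^TPy\le\sum_id_iy_i^2$ gives $\|G\|\le1$. ∎

We also record that, by Jensen's inequality,
$$1\ge\frac{V_s}{W_s}=\sum_{j\in s}\theta_jw_j\ge\Big(\sum_{j\in s}\frac{\theta_j}{w_j}\Big)^{-1}=\frac1{1+\tau n_s/W_s}\ge\frac1{2\beta}.\tag{5}$$

### A.2 Proof of Lemma 3.2

This is the Cramér–Chernoff argument. Constants in this proof depend on $\kappa$. By (5), all entries of $G$ are of order one.

Fix $i\in s$ and $t\ne s$. Put $y=G^{-1}(e_s-e_t)^T$, $\Omega_t=|y|$ and $\omega_j=\omega_j^{st}$, so that $|\omega_j|\le C\Omega_t$. Since $(Gy)_t<0$, the negative parts of $y$ satisfy $\sum_l(y_l)_-\ge c\,\Omega_t$. Therefore
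$$\sum_jP_{ij}(\omega_j)_-=d_i\sum_lG_{sl}(y_l)_-\ge c\,d_i\Omega_t ,$$
and by Cauchy–Schwarz $\sum_jP_{ij}\omega_j^2\asymp d_i\Omega_t^2$.

Let $U=\sum_jA_{ij}\omega_j$ and $\Psi(x)=\ln\mathbb Ee^{-xU}$. Under the law tilted by $e^{-xU}$, the $A_{ij}$ are independent with means $P_j^x=P_{ij}e^{-x\omega_j}/(1-P_{ij}+P_{ij}e^{-x\omega_j})$. Separating positive and negative $\omega_j$ gives, for $x>0$,
$$-\Psi'(x)=\sum_j\omega_jP_j^x\le10d_i/x-c\,d_i\Omega_t .$$
So the minimizer $x_*$ of $\Psi$ is at most $C/\Omega_t$. On $[0,2x_*]$ the tilts $x\omega_j$ are bounded, and hence $\Psi''\asymp d_i\Omega_t^2$ there. As $\Psi'(0)=-d_i$,
$$x_*\asymp\Omega_t^{-2},\qquad J_{it}:=-\Psi(x_*)\asymp d_i\Omega_t^{-2}\asymp x_*d_i .$$

*Part 1.* Let $\Omega=\max_t\Omega_t$, so $1\le\Omega\le\sqrt2/\lambda$. The identity
$$\Big(\sum_tG_{st}\Big)e_sG^{-1}=e_s+\sum_tG_{st}(e_s-e_t)G^{-1}$$
shows that $|e_sG^{-1}|\le C\Omega$. Then every row of $G^{-1}$ has length at most $C\Omega$, so $1/\lambda\le C\Omega$. Thus $J_i=\min_tJ_{it}\asymp\lambda^2d_i$. Also $J_i\le-\ln\mathbb P(D_i=0)\le3d_i$.

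*Part 2.* Markov's inequality gives $\mathbb P(U\le\epsilon d_i)\le\exp(-J_{it}+x_*\epsilon d_i)$. A union bound over $t$ proves the upper bound.

For the lower bound, take $t$ with $J_{it}=J_i$. Since $\Psi'(2x_*)\ge cd_i$, some $x\in[x_*,2x_*]$ has $\Psi'(x)=2\epsilon d_i$. Under this tilt, $U$ has mean $-2\epsilon d_i$ and variance at most $Cd_i^2/J_i\le\epsilon^2d_i^2/2$. So $U\in(-3\epsilon d_i,-\epsilon d_i)$ with tilted probability at least $1/2$. On this event the likelihood ratio $e^{xU+\Psi(x)}$ is at least $\exp(-6x_*\epsilon d_i-J_i)$.

*Part 3.* For $v\ge-0.9$ we have $0\le v-\ln(1+v)\le Cv^2$. The first inequality gives $J_i^\circ\le J_i$. Apply the second to $v_j=P_{ij}(e^{-x_*\omega_j}-1)$, for which $\sum_jv_j^2\le CJ_{it}\max_jP_{ij}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Conventions and degree estimates

Assume (a) in Sections B.1–B.4. Since $\nu\ge\beta^6K/c_0$, the number $\nu$ is large, $2\beta\le\nu$, and $W/W_{\min}\le\beta K\le\nu$.

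A statement holds *typically* if it fails with probability $O(N^{-r})$, where $r$ may be prescribed and the constants in the statement may depend on $r$. This property survives union bounds over polynomially many statements. Only fixed absolute values of $r$ are needed.

Put $\mu(x)=\max(x+\tau,\nu)$, $\hat\mu_i=\mu(D_i)$ and $\hat M=\operatorname{diag}(\hat\mu_i)$. Then $\mu(d_i)=\mu_i$ and $\max(D_i,\nu)\le\hat\mu_i\le D_i+\nu$. The Chernoff bound $\mathbb P(D_i<d_i/2)\le e^{-d_i/8}$ shows that $\hat M=D+\tau I$ with probability at least $1-N^{-11}$. It therefore suffices to prove Theorems 4.1 and 4.2 for $L=\hat M^{-1/2}A\hat M^{-1/2}$. For a vector or matrix $y$ with $N$ rows, set
$$\|y\|_D^2=\sum_j\hat\mu_j|y_j|^2 .$$

**Lemma B.1.** *Both $\nu$ and $\max_id_i$ are at most $V_{\min}/\sqrt N$.*

*Proof.* We have $K\lambda\le\operatorname{tr}\mathscr L_\tau\le N/\nu$. So (a) gives $16\beta^6K\le\nu\lambda\le N/K$, and $4\beta^3K\le\sqrt N$. Since $\nu\le\tau+\delta\le2\beta\bar d$, we have $W_{\min}\ge N\nu/(2\beta^2K)$. By (5), $V_{\min}\ge N\nu/(4\beta^3K)\ge\nu\sqrt N$.

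For $i\in s$, we have $\theta_i^2\mathbf B_{ss}\le1$ and $\lambda\le G_{ss}\le\mathbf B_{ss}/W_s$. Hence $\theta_i^2\le1/(\lambda W_s)\le1/(8\beta^4N)$, and $d_i=\theta_iW_s\le2\beta^2\theta_iV_{\min}\le V_{\min}/\sqrt N$. ∎

Define
$$\sigma_i=\frac{|D_i-d_i|}{\sqrt{\max(\mu_i,\hat\mu_i)}},\qquad\chi_i=\frac{(D_i-d_i)^2}{\hat\mu_i},$$
$$\mathcal I=\{i:\nu<d_i\le\ln^2N\},\qquad\mathcal B=\{i\in \mathcal I:D_i<d_i/2\},$$
and write $d(U)=\sum_{i\in U}d_i$. The Chernoff bounds give $\mathbb P(\sigma_i>x)\le2e^{-x^2/2}$.

**Lemma B.2.** *Typically, the following hold for all $i$ and $s$.*

1. *$\sigma_i\le C\sqrt{\ln N}$, and both $\hat\mu_i/\mu_i$ and $\mu_i/\hat\mu_i$ are at most $C\ln N$.*
2. *$\hat\mu_i\ge\mu_i/2$ for $i\notin\mathcal B$, and $d(\mathcal B)\le W_{\min}/\nu^2$.*
3. *$\sum_{i\in s}\chi_i\le3W_s/\nu$, $\ \sum_{i\in s}w_i^2\chi_i\le3V_s/\nu$, $\ \sum_{i\in s}D_i\le3W_s$, and $\sum_{i\in s}d_i^2/\hat\mu_i\le12W_s$.*

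*Proof.* The bound on $\sigma_i$ is a union bound. If $\hat\mu_i/\mu_i\notin[1/2,2]$, then $\max(\mu_i,\hat\mu_i)\le4\sigma_i^2\le C\ln N$. This proves part 1. If $\hat\mu_i<\mu_i/2$, then in addition $D_i<d_i/2$ and $d_i>\nu$, so $i\in\mathcal B$.

Each independent entry of $A$ lies in at most two rows. Finner's inequality [8] therefore gives $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$ when $F_i\ge0$ is a function of row $i$. If $0\le F_i\le b$, apply this to $e^{F_i/2b}$ and use $e^v\le1+2v$ on $[0,1]$. It follows that typically
$$\sum_iF_i\le2\sum_i\mathbb EF_i+Cb\ln N .$$

By part 1, we may truncate $\chi_i$ at $C\ln^2N$ and $D_i$ at $CV_{\min}N^{-1/2}\ln N$. Since $\mathbb E\chi_i\le d_i/\nu$ and $V_{\min}/\nu\ge\sqrt N$, the first three bounds of part 3 follow. The fourth follows from $d_i^2/\hat\mu_i\le2\chi_i+2D_i$.

Finally, $\mathcal B$ is empty unless $\nu\le\ln^2N$. In that case, typically $d(\mathcal B)\le2e^{-\nu/8}W+C\ln^3N\le W_{\min}/\nu^2$. ∎

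Let $\tilde{\mathscr X}=\hat M^{-1/2}M^{1/2}\mathscr X$. Its columns have disjoint supports, and $(\sqrt{\mu_i/\hat\mu_i}-1)^2\le\chi_i/\mu_i$. Hence, typically,
$$\|\tilde{\mathscr X}-\mathscr X\|^2\le\max_sV_s^{-1}\sum_{i\in s}w_i^2\chi_i\le3/\nu .\tag{6}$$

### B.2 Proof of Theorem 4.1

We use the following result of Benaych-Georges, Bordenave and Knowles [3, Theorem 2.5 and Lemma 4.1].

**Lemma B.3.** *Let $F$ be a real symmetric $N\times N$ matrix. Its nonbacktracking matrix $\mathsf B$ has entries $\mathsf B_{(i,j),(k,l)}=F_{kl}\mathbf 1\{j=k,\ i\ne l\}$.*

1. *Suppose the upper triangular entries are independent and centered, with $\sum_j\mathbb EF_{ij}^2\le1$, $\mathbb EF_{ij}^2\le\kappa_0/N$ and $|F_{ij}|\le1/q_0$. If $\kappa_0\ge1$ and $\max(2,q_0)\le N^{1/13}\kappa_0^{-1/12}$, then for $\epsilon\ge0$ the spectral radius of $\mathsf B$ is at least $1+\epsilon$ with probability at most $CN^{3-cq_0\ln(1+\epsilon)}$.*
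2. *Suppose $x^2\ne F_{ij}^2$ for all $i,j$. Then $x$ is an eigenvalue of $\mathsf B$ if and only if $\operatorname{diag}(m_i(x))-F(x)$ is singular, where $F_{ij}(x)=xF_{ij}/(x^2-F_{ij}^2)$ and $m_i(x)=1+\sum_jF_{ij}^2/(x^2-F_{ij}^2)$.*

Let $E=A-P$, and let $F$ be $\sqrt\nu M^{-1/2}EM^{-1/2}$ with its diagonal set to zero. We have $P_{ij}\le d_id_j/W_{\min}$. By Lemma B.1, part 1 applies with $q_0=2$ and $\kappa_0=\sqrt N$. So the spectral radius of $\mathsf B$ is typically below a constant $x_0\ge2$.

We argue as in [3, Proposition 4.2], keeping the dependence on the row. For real $|x|\ge x_0$, the matrix in part 2 is nonsingular, and it tends to $I$ as $|x|\to\infty$. It is therefore positive definite at $x=\pm x_0$. Since $|x_0F_{ij}(x_0)-F_{ij}|\le F_{ij}^2$,
$$|y^TFy|\le C\sum_i\Big(1+\sum_jF_{ij}^2\Big)y_i^2 .$$
Now $\sum_jF_{ij}^2\le(D_i+d_i)/\mu_i$ and $|E_{ii}|\le1$. Thus, typically,
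$$|y^TEy|\le\frac C{\sqrt\nu}\sum_i(\mu_i+D_i)y_i^2\qquad\text{for all }y\in\mathbb R^N.\tag{7}$$

The weight $\mu_i$ is too large for nodes in $\mathcal B$. Their edges are handled by a decomposition in the spirit of [14].

**Lemma B.4.** *Typically, each edge that meets $\mathcal B$ can be assigned to one of its endpoints so that every node $j$ receives at most $C\hat\mu_j/\nu$ edges.*

*Proof.* Fix $U\subset \mathcal I$ with $|U|=k\ge1$ and $d(U)\le W_{\min}/\nu^2$. Put $\epsilon=\nu d(U)/W_{\min}\le1/\nu$ and $b_j=\lceil d_j/\nu\rceil$. Let $Z_0$ count the edges inside $U$. For $j\notin U$, let $Z_j$ count the edges from $j$ to $U$. These counts are independent. Set
$$\Phi_U=Z_0+\sum_{j\notin U}(Z_j-b_j)_+ .$$

We have $\mathbb EZ_0\le\epsilon d(U)$, $\mathbb EZ_j\le\epsilon b_j$ and $\sum_{j\notin U}\mathbb EZ_j\le d(U)$. For $l>b_j$,
$$\mathbb P(Z_j\ge l)\le(\mathbb EZ_j)^l/l!\le(e\epsilon)^{l-1}\,\mathbb EZ_j .$$
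Hence $\mathbb E\epsilon^{-(Z_j-b_j)_+/2}\le1+2e\sqrt\epsilon\,\mathbb EZ_j$. Also $\mathbb E\epsilon^{-Z_0/2}\le e^{\sqrt\epsilon\,d(U)}$. Therefore
$$\mathbb E\epsilon^{-\Phi_U/2}\le e^{7\sqrt\epsilon\,d(U)}\le e^{d(U)/32}.$$

Finner's inequality gives $\mathbb P(U\subset\mathcal B)\le e^{-d(U)/16}$. This event is decreasing in $A$, while $\Phi_U$ is increasing. By Harris's inequality and Markov's inequality, for any integer $b>3$,
$$\mathbb P(U\subset\mathcal B,\ \Phi_U>2bk)\le\epsilon^{bk}e^{-d(U)/32}.$$

Since $v^ke^{-v}\le(k/e)^k$, we have $\epsilon^ke^{-d(U)/32}\le(32\nu k/(eW_{\min}))^k$. There are at most $(eW/(\nu k))^k$ sets $U$ of size $k$. The product of these two bounds is at most $(32\nu)^k$, which a further factor $\epsilon^{2k}\le\nu^{-2k}$ cancels. The sum over all $U$ is thus at most
$$\sum_{k\ge1}\min\big(\tfrac12,\ kN^{-1/2}\ln^2N\big)^{(b-3)k}=O\big(N^{-(b-3)/4}\big).$$
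Take $b$ to be a large constant. By Lemma B.2, typically $\Phi_U\le2b|U|$ for all $U\subset\mathcal B$.

Give capacity $2b$ to each node of $\mathcal B$, and capacity $b_j\le4\hat\mu_j/\nu$ to each other node $j$. Consider any set of edges meeting $\mathcal B$. Let $U'$ be its set of endpoints and $U=U'\cap\mathcal B$. The number of these edges is at most $\Phi_U+\sum_{j\in U'\setminus U}b_j$, which is at most the total capacity of $U'$. Hall's theorem gives the assignment. ∎

Let $A^{\mathcal B}$ and $P^{\mathcal B}$ retain the entries whose row or column lies in $\mathcal B$. Apply Cauchy–Schwarz over the edges, separating the assigned endpoint from the other one:
$$|y^TA^{\mathcal B}y|\le2\Big(\sum_j\frac{C\hat\mu_j}\nu y_j^2\Big)^{1/2}\Big(\sum_jD_jy_j^2\Big)^{1/2}\le\frac C{\sqrt\nu}\|y\|_D^2 .$$
Next, $\hat M^{-1/2}P\hat M^{-1/2}=\tilde{\mathscr X}G\tilde{\mathscr X}^T$. By (6), the rows of $\tilde{\mathscr X}$ in $\mathcal B$ form a matrix of norm at most $\sqrt{3/\nu}+\sqrt{d(\mathcal B)/V_{\min}}\le C/\sqrt\nu$. So $P^{\mathcal B}$ obeys the same bound as $A^{\mathcal B}$. Outside $\mathcal B$ we use (7) with $\mu_i+D_i\le3\hat\mu_i$. Altogether,
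$$\|\hat M^{-1/2}E\hat M^{-1/2}\|\le C/\sqrt\nu .\tag{8}$$
By (6), $\|\tilde{\mathscr X}G\tilde{\mathscr X}^T-\mathscr L_\tau\|\le C/\sqrt\nu$ as well. This proves Theorem 4.1. ∎

### B.3 Proof of Theorem 4.2

We expand the eigenvectors in a Neumann series, as in [7], and control all its terms through one resolvent. The resolvent is analyzed by leaving out one node, as in [1, 13], and by clipping large rows, an idea taken from [18]. The additional step is to show that the rows of the resolvent have a sub-Gaussian empirical distribution. That step allows a separate bound for each node, including the hubs.

Let $\mathcal G$ be the typical event on which Lemma B.2 and (8) hold.

**The noise operator.** Let $Q_{ij}=P_{ij}/d_i$. Each row of $Q$ is a mixture of the probability vectors $(\theta_j)_{j\in t}$. For $y\in\mathbb C^{N\times K}$, define
$$S_i(y)=\sum_jA_{ij}\big(y_j-(Qy)_i\big),\qquad(Ty)_i=\frac{S_i(y)}{\hat\mu_i},$$
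$$\mathcal N_i(y)^2=\frac{\nu|S_i(y)|^2}{\hat\mu_i}+\sum_jA_{ij}\big(|y_j|^2+|(Qy)_j|^2\big).$$
Each $\mathcal N_i$ is a seminorm that depends on $A$ only through row $i$. We claim that on $\mathcal G$, for all $y$,
$$\|Ty\|_D\le\frac C{\sqrt\nu}\|y\|_D,\qquad\sum_i\mathcal N_i(y)^2\le C\|y\|_D^2 .\tag{9}$$

To see this, let $\bar y_t=\sum_{j\in t}\theta_jy_j$. On block $s$, $Qy$ has the constant value $\tilde y_s=\sum_t\mathbf B_{st}\bar y_t/W_s$. Jensen's inequality, Cauchy–Schwarz and Lemma B.2 give
$$\sum_sW_s|\tilde y_s|^2\le\sum_tW_t|\bar y_t|^2\le12\|y\|_D^2 .$$
Hence $\sum_i\chi_i|(Qy)_i|^2\le36\|y\|_D^2/\nu$ and $\sum_iD_i|(Qy)_i|^2\le36\|y\|_D^2$. Since $S_i(y)=(Ey)_i-(D_i-d_i)(Qy)_i$, both claims follow from (8).

**Three norms.** Put $\ell=N^{1/20}$. For each block $s$, define
$$\|y\|_{2,s}^2=\sum_{j\in s}\theta_j|y_j|^2,\qquad\|y\|_{\psi,s}=\inf\Big\{h>0:\sum_{j\in s}\theta_je^{|y_j|^2/h^2}\le2\Big\},$$
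$$\|y\|_{*,s}=\min_{y=y'+y''}\big(\|y'\|_{\psi,s}+\ell\|y''\|_{2,s}\big).$$
Omitting $s$ means taking the maximum over blocks. If $\|y\|_*\le h$, splitting block by block gives $y=y'+y''$ with $\|y'\|_\psi\le h$ and $\|y''\|_2\le h/\ell$.

Given a level $x>0$, let $y^\flat$ be $y$ with each row projected onto the ball of radius $x$, and let $y^\sharp=y-y^\flat$. Both maps are 1-Lipschitz in each row. Moreover,
$$\|y\|_*\le x/\sqrt{\ln N}\quad\Longrightarrow\quad\|y^\flat\|_\psi\le Cx/\sqrt{\ln N}.\tag{10}$$
Indeed, $|y_j^\flat|\le|y_j'|+\min(|y_j''|,x)$. Since $\ell^v\le1+\ell v$ on $[0,1]$ and $\|y''\|_2\le x/\ell$, the second term has $\psi$-norm at most $x/\sqrt{\ln\ell}$.

**Lemma B.5** (One row). *Let $y$ be deterministic.*

1. *The variable $\xi=|S_i(y)|/\sqrt{D_i+1}$ satisfies $\mathbb E\xi^2\le\|y\|_2^2$ and $\|\xi\|_{\psi_2}\le C\|y\|_\psi$.*
2. *$\mathcal N_i(y)\le\|y\|_\psi(2\sqrt{D_i}+\sqrt\nu\,\xi')$ for a variable $\xi'$ with $\|\xi'\|_{\psi_2}\le C$.*
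3. *$\mathbb E[\mathcal N_i(y)^2/\hat\mu_i]\le C\|y\|_2^2$.*

*Proof.* A convex function $F$ satisfies $F(k)\ge F(0)+k(F(1)-F(0))$ at every integer $k\ge0$. So replacing the $A_{ij}$ by independent Poisson variables with the same means cannot decrease the expectation of a convex function of row $i$.

The map $(S,D)\mapsto|S|^2/(D+1)$ is jointly convex, so this comparison applies to $\xi^{2k}$ for each integer $k\ge1$. In the Poisson model, given $D_i=n$, $S_i(y)$ is a sum of $n$ independent copies $\Upsilon_l$ of $y_j-(Qy)_i$, with $j$ drawn from row $i$ of $Q$. These are centered, with $\mathbb E|\Upsilon_l|^2\le\|y\|_2^2$ and $\|\,|\Upsilon_l|\,\|_{\psi_2}\le C\|y\|_\psi$. This gives the second moment bound. With independent random signs $\varepsilon_l$,
$$\mathbb E\Big|\sum_l\Upsilon_l\Big|^{2k}\le4^k\,\mathbb E\Big|\sum_l\varepsilon_l\Upsilon_l\Big|^{2k}\le4^k\,\mathbb E\Big(\sum_l\varepsilon_l|\Upsilon_l|\Big)^{2k}\le\big(Ckn\|y\|_\psi^2\big)^k .$$
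The middle inequality follows by expanding in real inner products, because products of signs have nonnegative means. This proves part 1.

For part 2, scale so that $\|y\|_\psi=1$. Then $|(Qy)_j|\le\|y\|_2\le1$, and
$$\mathbb E\exp\Big(\sum_jA_{ij}(|y_j|^2-1)\Big)\le\exp\big(d_i(2/e-1)\big)\le1 .$$
So $\sum_jA_{ij}|y_j|^2$ exceeds $D_i+x^2$ with probability at most $e^{-x^2}$. Combine this with part 1 and $\hat\mu_i\ge(D_i+1)/2$.

For part 3, the Poisson comparison gives $\mathbb E[1/(D_i+1)]\le1/d_i$. Hence
$$\mathbb E[A_{ij}/\hat\mu_i]\le2P_{ij}\,\mathbb E[1/(D_i-A_{ij}+2)]\le2Q_{ij}.$$
Now use part 1, $\nu\le\hat\mu_i$ and $|(Qy)_j|\le\|y\|_2$. ∎

**The resolvent.** Let $a$ be the matrix with rows $a_j=e_{z_j}/\sqrt{V_{z_j}}$, and put $w(x)=x/\mu(x)$. Let $f$ be either of the two matrices
$$f^{\rm I}_j=\sqrt{V_{\min}}\,w_ja_j,\qquad f^{\rm II}_j=\sqrt{\nu V_{\min}}\,\big(w(D_j)-w_j\big)a_j .$$
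The function $w$ is nondecreasing with values in $[0,1]$, and $|w(x)-w(x')|\le|x-x'|/\max(\mu(x),\mu(x'))$. In both cases, therefore,
$$|f_j|\le\sqrt\nu,\qquad\sqrt{\hat\mu_j}\,|f_j|\le\sqrt{\hat\mu_j}+\sqrt\nu\,\sigma_j,$$
and lowering $D_j$ by one changes $f_j$ by at most $\sqrt\nu/\hat\mu_j$.

Let $\gamma$ be a small absolute constant. The constants that determine its choice below do not depend on it. We choose $c_0$ afterwards, so that $\nu^{-1/2}\le\rho\le\gamma/4$. Fix $\zeta\in\mathbb C$ with $|\zeta|=\gamma\sqrt\nu$. On $\mathcal G$, (9) gives $\|\zeta Ty\|_D\le\frac12\|y\|_D$, so we may define
$$u=u(\zeta)=(I-\zeta T)^{-1}f .$$

For a node $i$, let primes denote quantities computed after row and column $i$ of $A$ are set to zero. The matrix $Q$ is unchanged, and we redefine $f_i'=0$. Let $u^{(i)}=(I-\zeta T')^{-1}f'$ if the inverse exists, and $u^{(i)}=0$ otherwise. Then $u^{(i)}$ is independent of row $i$ of $A$, and its $i$th row is zero.

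**Lemma B.6** (Leaving out one node). *On $\mathcal G$, for every $i$ and every clipping level,*
$$\sqrt{\hat\mu_i}\,|u_i|\le\|u-u^{(i)}\|_D\le C\big(\sqrt{\hat\mu_i}+\sqrt\nu\,\sigma_i+\gamma\,\mathcal N_i(u^{(i)})\big),\tag{11}$$
$$\|u-u^{(i)}\|_D\le C\big(\sqrt{\hat\mu_i}+\sqrt\nu\,\sigma_i+\gamma\,\mathcal N_i(u^{(i)\flat})+\gamma\,\mathcal N_i(u^\sharp)\big).\tag{12}$$

*Proof.* Suppose $v=f'+\zeta T'v$, so that $v_i=0$. The residual $\Delta=f+\zeta Tv-v$ equals $(I-\zeta T)(u-v)$, whence $\|u-v\|_D\le2\|\Delta\|_D$. It vanishes except at $i$ and its neighbors. At $i$ it equals $f_i+\zeta S_i(v)/\hat\mu_i$. At a neighbor $j\ne i$, we have $S_j(v)=S_j'(v)-(Qv)_j$, so
$$\hat\mu_j\Delta_j=\hat\mu_j(f_j-f_j')-(\hat\mu_j-\hat\mu_j')(v_j-f_j')-\zeta(Qv)_j .$$
This gives $\sqrt{\hat\mu_j}\,|\Delta_j|\le2+\gamma|v_j|+\gamma|(Qv)_j|$. Summing squares proves (11) with $v$ in place of $u^{(i)}$.

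The same calculation with $f=f'=0$ shows that $v=\zeta T'v$ implies $\|v\|_D\le C\gamma\mathcal N_i(v)\le C\gamma\|v\|_D$. For small $\gamma$ this forces $v=0$. So $I-\zeta T'$ is invertible on $\mathcal G$, and (11) follows.

By (9) and the Lipschitz property, $\mathcal N_i(u^{(i)\sharp})\le\mathcal N_i(u^\sharp)+C\|u-u^{(i)}\|_D$. Insert this in (11) and absorb the last term to obtain (12). ∎

Since $\nu\le N^2$, the bounds $|f_j|\le\sqrt\nu$, (9) and (11) show that on $\mathcal G$ the norms $\|\cdot\|_D$ and $\|\cdot\|_*$ of $u$ and of every $u^{(i)}$ are at most $N^4$.

**Lemma B.7** (Sub-Gaussian rows). *For each fixed $\zeta$, typically*
$$\max_i\|u^{(i)}\|_*\le C\qquad\text{and}\qquad\max_i|u_i|\le C\sqrt{\ln N}.$$

*Proof. Step 1: stability.* Let $\bar h=\max(1,\max_i\|u^{(i)}\|_*)$. For each $h\in\{1,2,4,\dots\}$ up to $2N^4$, consider the clipping level $x=C_1h\sqrt{\ln N}$, where $C_1$ is a large constant. By independence and Lemma B.5(2), typically
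$$\mathcal N_i(u^{(i)\flat})\le C\sqrt{\hat\mu_i\ln N}\,\|u^{(i)\flat}\|_\psi\qquad\text{for all $i$ and all such $h$.}$$
Let $\mathcal G_1$ be the intersection of this event with $\mathcal G$.

On $\mathcal G_1$, choose $h\in[\bar h,2\bar h)$. By (10) and (12), for $C_1$ large and $\gamma$ small,
$$\sqrt{\hat\mu_i}\,|u_i|\le\|u-u^{(i)}\|_D\le\sqrt{\hat\mu_i}\,x+C\gamma\,\mathcal N_i(u^\sharp).$$
Thus $\sqrt{\hat\mu_i}\,|u_i^\sharp|\le C\gamma\mathcal N_i(u^\sharp)$. Summing squares and using (9) gives $\|u^\sharp\|_D\le C\gamma\|u^\sharp\|_D$, so $u^\sharp=0$. We conclude that
$$\max_i|u_i|\le C\bar h\sqrt{\ln N},\qquad\|u-u^{(i)}\|_D\le C\bar h\sqrt{\hat\mu_i\ln N}.\tag{13}$$

Lemmas B.1 and B.2 give $\|y\|_2^2\le C\|y\|_D^2\ln N/W_{\min}$ and $\hat\mu_i\le CW_{\min}N^{-1/2}\ln N$. Hence $\|u-u^{(i)}\|_*\le\ell\|u-u^{(i)}\|_2\le\frac12\bar hN^{-1/6}$. In particular $\bar h\le2\max(1,\|u\|_*)$, and on $\mathcal G_1$,
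$$\|u-u^{(i)}\|_*\le N^{-1/6}\max(1,\|u\|_*)\qquad\text{for all }i.\tag{14}$$

*Step 2: the norm is bounded.* It remains to show that typically $\|u\|_*\le C$. Fix a block $s$ and a number $h\ge C_2$, where $C_2$ is a large constant. Let $k_0=\lceil\ln^2N\rceil$ and $\epsilon=3hN^{-1/6}$. For $0\le k\le2k_0$ we have $k\epsilon\le h/2$. Define
$$\mathcal U_k=\{y:\|y\|_{*,s}\ge h-k\epsilon,\ \|y\|_*\le2h+k\epsilon\},\qquad \pi_k=\mathbb P(\mathcal G_1,\ u\in\mathcal U_k).$$
On $\mathcal G_1$, if $u$ or $u^{(i)}$ lies in $\mathcal U_k$ with $k<2k_0$, then (14) gives $\|u\|_*\le3h$, and the other one lies in $\mathcal U_{k+1}$.

Let $\phi(v)=\min(e^{v^2}-1,\ \ell^2v^2)$. If $\sum_{j\in s}\theta_j\phi(|y_j|/h')\le1$, then $\|y\|_{*,s}\le2h'$, as one sees by splitting the rows according to which term attains the minimum. So $u\in\mathcal U_k$ implies $\sum_{i\in s}\theta_i\phi(5|u_i|/h)>1$. By (11), on $\mathcal G$,
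$$\frac{5|u_i|}h\le Z_i:=\frac Ch\Big(1+\sigma_i+\frac{\gamma\,\mathcal N_i(u^{(i)})}{\sqrt{\hat\mu_i}}\Big).$$

Condition on $u^{(i)}\in\mathcal U_{k+1}$, and split $u^{(i)}=y'+y''$ with $\|y'\|_\psi\le3h$ and $\|y''\|_2\le3h/\ell$. Lemma B.5 gives $Z_i\le Z'+Z''$, where conditionally $\|Z'\|_{\psi_2}\le C(1/h+\gamma)$ and $\mathbb EZ''^2\le C\gamma^2/\ell^2$. Since
$$\phi(Z'+Z'')\le e^{4Z'^2}-1+4\ell^2Z''^2,$$
we get $\mathbb E[\phi(Z_i)\mid u^{(i)}]\le1/2$ for $C_2$ large and $\gamma$ small. Therefore, for $k\le2k_0-2$,
$$\pi_k\le\sum_{i\in s}\theta_i\,\mathbb E\big[\phi(Z_i)\mathbf 1\{u^{(i)}\in\mathcal U_{k+1}\}\big]\le\tfrac12\max_i\mathbb P(u^{(i)}\in\mathcal U_{k+1})\le\tfrac12\big(\pi_{k+2}+\mathbb P(\mathcal G_1^c)\big).$$
Iterating gives $\pi_0\le2^{-k_0}+\mathbb P(\mathcal G_1^c)$.

If $\|u\|_*\ge C_2$ on $\mathcal G_1$, then $u\in\mathcal U_0$ for some block $s$ and some $h=2^jC_2\le N^4$. A union bound shows that typically $\|u\|_*<C_2$. Then $\bar h\le2C_2$, and (13) finishes the proof. ∎

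**Proposition B.8.** *For each node $i$ and each choice of $f$, there is a random variable $\bar\Xi$ with $\mathbb P(\bar\Xi>C\sqrt x)\le e^{-x}+N^{-11}$ for all $x\ge1$, such that on $\mathcal G\cap\{D_i\le8d_i\}$,*
$$|S_i(T^kf)|\le(\gamma\sqrt\nu)^{-k}\Big(\sqrt{d_i}\,\bar\Xi+\frac{Cd_i}{\sqrt\nu}\Big)\qquad\text{for all }k\ge0 .$$

*Proof.* Work on $\mathcal G\cap\{D_i\le8d_i\}$. Since $\sum_jQ_{ij}^2\le1/d_i$, Cauchy–Schwarz gives
$$|S_i(y)|\le C\sqrt{d_i/\nu}\,\|y\|_D\qquad\text{for all }y.\tag{15}$$

Fix $\zeta$, clip at the level $C\sqrt{\ln N}$ with $C$ large, and put $v=u^{(i)\flat}$. This matrix is independent of row $i$. By Lemma B.7 and (10), typically $u^\sharp=0$ and $\|v\|_\psi\le C$. In that case, (12) and Lemma B.5 give
$$|S_i(v)|\le\sqrt{d_i}\,\xi,\qquad\|u-v\|_D\le\|u-u^{(i)}\|_D\le C\sqrt{d_i}+\sqrt\nu\,\xi$$
for a variable $\xi$ with $\|\xi\|_{\psi_2}\le C$. The first bound uses that $S_i(v)=0$ when $D_i=0$.

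Define
$$\Xi(\zeta)=\Big(\frac{|S_i(u(\zeta))|}{\sqrt{d_i}}-C\sqrt{\frac{d_i}\nu}\Big)_+$$
on $\mathcal G\cap\{D_i\le8d_i\}$, and $\Xi(\zeta)=0$ elsewhere. Applying (15) to $u-v$ shows that $\mathbb P(\Xi(\zeta)>x)\le2e^{-cx^2}+N^{-30}$. Applying it to $u$ shows that $\Xi(\zeta)\le CN^4$.

Truncate $\Xi(\zeta)$ at $\sqrt{30c^{-1}\ln N}$. The truncated variable has $\psi_2$-norm at most $C$, and the excess has mean $O(N^{-26})$. Both bounds are uniform in $\zeta$, so they survive averaging over the circle $|\zeta|=\gamma\sqrt\nu$. The average $\bar\Xi$ of $\Xi(\zeta)$ therefore has the stated tail. Finally, $S_i(u(\zeta))=\sum_k\zeta^kS_i(T^kf)$, and Cauchy's formula bounds the coefficients. ∎

**Completion of the proof.** Work on $\mathcal G$, and write $LX=X\Lambda$. We have $\|\Lambda\|\le1$, and Weyl's inequality gives $\|\Lambda^{-1}\|\le2/\lambda$. The identity
$$(I-\mathscr X\mathscr X^T)X=(I-\mathscr X\mathscr X^T)(L-\mathscr L_\tau)X\Lambda^{-1}$$
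shows that the left side has norm at most $C\rho$. So the orthogonal polar factor $O$ of $R_0=\mathscr X^TX$ satisfies $\|R_0-O\|\le C\rho$ and $\|X-\mathscr XO\|\le C\rho$.

Define
$$R=\tilde{\mathscr X}^TX,\qquad H=GR\Lambda^{-1}.$$
We have $GR_0-R_0\Lambda=\mathscr X^T(\mathscr L_\tau-L)X$, and (6) gives $\|R-R_0\|\le C/\sqrt\nu$. Hence $\|H-R\|\le C\rho$ and $\|H-O\|\le C\rho$. In particular $H$ is invertible. Put $\Gamma=H\Lambda^{-1}H^{-1}$. Since $\Gamma-G^{-1}=(H-R)\Lambda^{-1}H^{-1}$,
$$\|\Gamma-G^{-1}\|\le C\rho/\lambda,\qquad\|\Gamma\|\le2/\lambda .$$

Let $Y=\hat M^{-1/2}XH^{-1}$, so that the eigenvector equation reads $\hat MY=AY\Gamma$. Let $S(y)$ be the matrix with rows $S_i(y)$, so that $Ay=DQy+S(y)$. From $Q=aG\mathscr Y^TM$ we get $QY\Gamma=a$ and $Q\mathscr Y=aG$. Therefore
$$\hat MY=Da+S(Y)\Gamma,\qquad A\mathscr YG^{-1}=Da+S(\mathscr Y)G^{-1}.\tag{16}$$
The first equation says $Y=V_{\min}^{-1/2}(f^{\rm I}+\nu^{-1/2}f^{\rm II})+TY\Gamma$. Its iteration converges by (9). Substituting the resulting series and subtracting the two equations in (16),
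$$\sqrt{V_{\min}}\,\big(\hat MY-A\mathscr YG^{-1}\big)_i=S_i(f^{\rm I})(\Gamma-G^{-1})+\sum_{k\ge1}S_i(T^kf^{\rm I})\Gamma^{k+1}+\frac1{\sqrt\nu}\sum_{k\ge0}S_i(T^kf^{\rm II})\Gamma^{k+1}.$$

We have $\|\Gamma\|/(\gamma\sqrt\nu)\le2\rho/\gamma\le1/2$ and $\mathbb P(D_i>8d_i)\le e^{-8d_i}$. By Proposition B.8, with the probability stated in the theorem, the right side has length at most
$$\frac{C\rho}\lambda\Big(\sqrt{d_ix}+\frac{d_i}{\sqrt\nu}\Big).$$
Multiplying by $\sqrt{V_{z_i}/V_{\min}}\,/d_i\le\sqrt2\,\beta/d_i$ gives (3). ∎

### B.4 Proof of Theorem 4.4

**The centroids.** This step follows the k-means arguments of [15, 16]. For every $i$,
$$|X_i^*O^T-e_{z_i}|\le2\min\Big(1,\frac{|X_iO^T-\mathscr X_i|}{|\mathscr X_i|}\Big).$$
On the first event of Theorem 4.2, $\sum_i|X_iO^T-\mathscr X_i|^2\le CK\rho^2$. So the centroids $e_sO$ have k-means cost at most $Cn_{\min}\eta^2$. If $\hat c_{(i)}$ is the centroid that RSC assigns to node $i$, optimality and the triangle inequality give
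$$\sum_i|\hat c_{(i)}O^T-e_{z_i}|^2\le Cn_{\min}\eta^2 .$$
Each block $s$ therefore has a centroid $\hat c_s$ with $|\hat c_sO^T-e_s|\le C\eta$. By (b), these $K$ centroids are distinct. The same display shows that fewer than $n_{\min}/2$ nodes have $\hat c_{(i)}\ne\hat c_{z_i}$. So this matching is the one in Definition 4.3.

**Reduction to the margin.** Fix $i\in s$, and let $r_i$ be the vector whose length is bounded in (3). The vector $\tilde g=(g_i+r_i)HO^T$ satisfies $\tilde g=|\tilde g|X_i^*O^T$ and $|\tilde g-g_i|\le C(\rho|g_i|+|r_i|)$. For $|v|\le1$,
$$|v-\hat c_tO^T|^2-|v-\hat c_sO^T|^2=2(v_s-v_t)+O(\eta).$$
Take $v=X_i^*O^T$ and multiply by $|\tilde g|$. With $\epsilon_i=C(\eta|g_i|+|r_i|)$, we obtain
$$\operatorname{mar}_i>\epsilon_i\ \Longrightarrow\ i\notin\mathscr M,\qquad\operatorname{mar}_i<-\epsilon_i\ \Longrightarrow\ i\in\mathscr M .\tag{17}$$
By (16) and Lemma B.5(1), for $x\ge1$ and with probability at least $1-2e^{-x}-e^{-8d_i}$,
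$$\Big|g_i-\frac{D_i}{d_i}e_s\Big|\le C\beta\sqrt{\frac x{\lambda^2d_i}}\qquad\text{and}\qquad D_i\le8d_i.\tag{18}$$

**Part 1.** Take $x=c\lambda^2d_i/\beta^2$ with $c$ small. The claim is trivial if $x<1$. Otherwise, suppose that (3) and (18) hold and $D_i\ge d_i/2$. Then $\operatorname{mar}_i\ge1/4$, $|g_i|\le9$ and $\epsilon_i<1/4$. By (17), node $i$ is correctly clustered. The excluded events have total probability at most $Ce^{-x}+N^{-9}$.

**Part 2.** We may assume $J_i\ge1$. Take $x=2J_i$. By Lemma 3.2(1), $x\le C_\kappa\lambda^2d_i$ and $x\le8d_i$. So (3) and (18) give $\epsilon_i\le C_\kappa\eta$ outside an event of probability at most $\pi=Ce^{-2J_i}+N^{-9}$. By (17),
$$\mathbb P(\operatorname{mar}_i<-C_\kappa\eta)-\pi\le\mathbb P(i\in\mathscr M)\le\mathbb P(\operatorname{mar}_i\le C_\kappa\eta)+\pi .$$
For the upper bound, apply Lemma 3.2(2) with $\epsilon=C_\kappa\eta$. For the lower bound, apply it with $\epsilon=C_\kappa(\eta+J_i^{-1/2})$. When $\eta\le c_\kappa$ and $J_i\ge C_\kappa$, the term $Ce^{-2J_i}$ is at most half of the resulting lower bound, and the remaining constant factor is absorbed into $e^{-C_\kappa\sqrt{J_i}}$. ∎

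For Remark 2, use $|X_i|\,|X_i^*O^T-e_{z_i}|\le2|X_iO^T-\mathscr X_i|$. The weighted cost of the centroids $e_sO$ is then at most $CK\rho^2$, and each block has total weight at least $(1-C\rho)^2$. So each block has a centroid within $C\sqrt K\rho$ of $e_sO$, and the rest of the proof is unchanged.

### B.5 Proof of Corollary 4.5

The models are eventually $\kappa$-regular for a fixed $\kappa$. By Lemma 3.2(3), we may replace $J_i$ by $J_i^\circ$. Fix $i\in s$ and $t\ne s$, and write $\omega_j=\omega^{st}_j$ and $\bar\omega_j=\mathbf 1\{j\in s\}-\mathbf 1\{j\in t\}$. We use the identity
$$p(1-e^{-v})+q(1-e^{v})=2\sqrt{pq}\,\big(\cosh\vartheta-\cosh(\vartheta-v)\big).\tag{19}$$
At $v=\vartheta$, it gives $\sum_jP_{ij}(1-e^{-\vartheta\bar\omega_j})=J_i^*\asymp d_i\vartheta^2$.

*Part 1.* Let $\lambda_0=(p-q)/W_s$, the smallest eigenvalue of $\mathbf B/W_s$. By (5), $V_l/W_l\to1$ for every block $l$. Hence $\lambda_0(e_s-e_t)G^{-1}=e_s-e_t+o(1)$, and $\lambda_0\omega_j=w_j(\bar\omega_j+o(1))$ uniformly in $j$. Using (5) again,
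$$\sum_jP_{ij}|\lambda_0\omega_j-\bar\omega_j|=o(d_i).$$
Moreover, $\sum_jP_{ij}\lambda_0\omega_j=\sum_jP_{ij}\bar\omega_j=\lambda_0d_i$. The function $e^{-v}-1+v$ is $O(\vartheta)$-Lipschitz for $|v|=O(\vartheta)$. Taking $x=\lambda_0\vartheta$, the linear terms agree, and
$$\sum_jP_{ij}(1-e^{-x\omega_j})=J_i^*+o(d_i\vartheta^2).$$

*Part 2.* Now all $V_l$ are equal, so $\omega_j$ is a fixed positive multiple of $w_j\bar\omega_j$. Then (19) gives $J_i^\circ=\mathcal EJ_i^*$.

Put $\alpha=\tau/\bar d$, and note that $\sum_{j\in s}\theta_j(1/w_j-1)=\alpha$. Choose $y=2(\alpha+2)/(\alpha+4)$, which lies in $(0,2)$. Then $|1-yw_j|\le1$, and the power series of $\cosh$ gives
$$\cosh(\vartheta(1-yw_j))-1\le(1-yw_j)^2(\cosh\vartheta-1).$$
For $0<w\le1$, expanding both sides verifies that
$$\alpha^2+4\Big(\frac1w-1\Big)-(\alpha+4)^2(1-yw)^2=\frac{4(1-w)\big(1-(\alpha+2)w\big)^2}{w}\ge0 .$$
Averaging with the weights $\theta_j$ gives
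$$1-\mathcal E\le\frac{\alpha^2+4\alpha}{(\alpha+4)^2}=\frac\alpha{\alpha+4}.$$

*Part 3.* Take $K=2$, $\bar d=\ln N$ and $\vartheta=\bar d^{-1/4}$. In each block, let $\lceil n_s/\bar d\rceil$ nodes share equally a fraction $1/(1+\alpha)$ of the volume, and let the other nodes share the rest equally. All leverage scores are at least of order $1/N$, and $\lambda\asymp\vartheta$. So $\eta^2=O(\bar d^{-1/2})$.

The weights $w_j$ tend to $1$ in the first group and to $1/(\alpha+2)$ in the second. Hence
$$\sum_{j\in s}\theta_jw_j\to\frac2{\alpha+2},\qquad\sum_{j\in s}\theta_jw_j^2\to\frac{\alpha+4}{(\alpha+2)^2}.$$
Since $\cosh v-1\ge v^2/2$ and $\cosh\vartheta-1\sim\vartheta^2/2$,
$$1-\mathcal E\ge(1-o(1))\min_y\sum_{j\in s}\theta_j(1-yw_j)^2\longrightarrow\frac\alpha{\alpha+4}.$$
Together with part 2, this gives $\mathcal E\to4/(4+\alpha)$. ∎
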